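# Multilabel reductions: how small can my embedding be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions of multilabel learning to binary or multiclass problems are consistent for precision@$k$ or recall@$k$, provided the model can score every label freely. Large-scale systems instead compute all $L$ scores from a learned embedding of dimension $d \ll L$. We determine how much regret this costs. When instances have up to $N$ relevant labels, the smallest worst-case regret that a convex reduction can guarantee is $\Theta(N/d)$ for precision@$k$ and $\Theta(k/d)$ for recall@$k$. The lower bounds hold for every label embedding and every decoding rule, although $2k$ dimensions suffice to *represent* the optimal predictions. The usual losses do not attain these rates: with softmax or sigmoid cross-entropy, all five standard reductions have global minimisers whose regret decays no faster than $d^{-1/2}$. We give a simple hinge loss, symmetric in the labels, that attains the optimal rates up to a factor $O(\log L)$.

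## 1 Introduction

A multilabel classifier is often asked to retrieve $k$ labels out of a very large set. It is usually trained through a reduction, such as one-versus-all (OVA) or pick-all-labels (PAL). Extending work of Wydmuch et al. [2018], Menon et al. [2019] showed that these two reductions are consistent for precision@$k$. They also showed that the normalised variants (OVA-N, PAL-N) and pick-one-label (POL) are consistent for recall@$k$. In that analysis the choice among consistent base losses is immaterial, because the scorer may be any function into $\mathbb R^L$.

In practice, scores are often inner products between $d$-dimensional embeddings of the instance and the label, both of them learned [Yu et al., 2014, Gupta et al., 2024]. Such a model generally cannot express the Bayes-optimal scores of a reduction [Yang et al., 2018], so the consistency theorems do not apply. This leaves two questions. How much regret must a reduction suffer in dimension $d$? And which loss suffers least?

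Three lines of work bear on these questions.

(a) *Representation.* Every $k$-set can be retrieved in about $2k$ dimensions [Grivas et al., 2024, Wang et al., 2026]. The cost of margins and robustness has also been studied [Weller et al., 2025, Bangachev et al., 2026, Zucchet et al., 2026]. These results do not say which embedding a loss selects when labels are noisy.

(b) *Fixed codes.* Compressed sensing and hashing give guarantees when the label code is drawn at random and frozen [Hsu et al., 2009, Medini et al., 2019]. They do not cover training the code.

(c) *Prediction dimension.* Lower bounds are known for exact consistency of a fixed low-dimensional convex surrogate [Ramaswamy and Agarwal, 2016, Finocchiaro et al., 2021, Nueve et al., 2024]. They choose a bad conditional distribution after the surrogate is fixed, whereas a learned embedding adapts to the distribution.

This paper answers both questions (see Table 1). Our contributions are:

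(1) a *budgeted hinge* loss, with which PAL has precision regret $O(N\log L/d)$ and PAL-N has recall regret $O(k\log L/d)$ on every distribution (Theorem 3);

(2) a proof that all five reductions, used with cross-entropy, are limited to a square-root rate (Theorem 4);

(3) lower bounds for *every* convex reduction, which identify the optimal rates as $\Theta(N/d)$ and $\Theta(k/d)$ (Theorem 5, Corollary 8).

| Loss | Prec@$k$ regret | Rec@$k$ regret | Analysis |
|---|---|---|---|
| Five reductions, cross-entropy | $\Omega\big(\sqrt{N/(d\log 2k)}\big)$ | $\Omega\big(\sqrt{k/(d\log 2k)}\big)$ | Theorem 4 |
| PAL / PAL-N, budgeted hinge | $O(N\log L/d)$ | $O(k\log L/d)$ | Theorem 3 |
| Best convex reduction | $\Theta(N/d)$ | $\Theta(k/d)$ | Corollary 8 |

Table 1: Worst-case regret after minimising each loss over $d$-dimensional embeddings, with at most $N$ relevant labels per instance. The table assumes $k\le N\le d/3$, and that $L/d$ exceeds an absolute constant.

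## 2 Background and notation

### 2.1 Multilabel classification

Let $\mathbb P$ be a distribution over instances $x$ and nonzero label vectors $y\in\{0,1\}^L$, where $L\ge2$. Write $\mathrm{rel}(y)$ for the set of relevant labels, $|y|$ for its size, and $\bar N\doteq\mathbb E|y|$. Logarithms are natural, and all functions are assumed measurable.

A *scorer* is a map $f\colon\mathcal X\to\mathbb R^L$. A *decoder* turns $f(x)$ into a set $\hat S$ of $k$ labels, possibly at random. Returning the $k$ highest scores is one example. Performance is measured by
$$\mathrm{Prec@}k\doteq\mathbb E\,\frac{|\mathrm{rel}(y)\cap\hat S|}{k},\qquad \mathrm{Rec@}k\doteq\mathbb E\,\frac{|\mathrm{rel}(y)\cap\hat S|}{|y|}.$$
These are maximised by the $k$ largest entries of $\eta(x)\doteq\mathbb E[y\mid x]$ and $\eta'(x)\doteq\mathbb E[\,y/|y|\mid x]$, respectively [Wydmuch et al., 2018, Menon et al., 2019]. The shortfalls from the maxima are the regrets $\mathrm{reg}(f;\mathrm P@k)$ and $\mathrm{reg}(f;\mathrm R@k)$. If $|y|=N$ always, then
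$$\mathrm{reg}(f;\mathrm R@k)=(k/N)\cdot\mathrm{reg}(f;\mathrm P@k).\tag{1}$$

### 2.2 Convex reductions

A *convex reduction* is a loss of the form
$$\ell(y,f)=\sum_{i\in[L]}\big\{\tilde y_i\,\ell_i^+(f)+(1-\tilde y_i)\,\ell_i^-(f)\big\}.\tag{2}$$
Here $\tilde y=y$ for an unnormalised reduction, and $\tilde y=y/|y|$ for a normalised one. The functions $\ell_i^\pm\colon\mathbb R^L\to\mathbb R_+$ are arbitrary convex functions of the entire score vector, and may depend on $k$ and $d$. The *risk* is $R(f)\doteq\mathbb E\,\ell(y,f(x))$.

OVA and OVA-N take $\ell_i^+=\ell_{\rm BC}(1,f_i)$ and $\ell_i^-=\ell_{\rm BC}(0,f_i)$ for a binary loss $\ell_{\rm BC}$. PAL and PAL-N take $\ell_i^+=\ell_{\rm MC}(i,f)$ and $\ell_i^-=0$ for a multiclass loss $\ell_{\rm MC}$. POL applies $\ell_{\rm MC}$ to one random relevant label, and has the same risk as PAL-N. Thus (2) covers all five reductions with any convex base loss.

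### 2.3 Embedding-based scorers

Let $\mathcal F_d$ be the class of scorers
$$f(x)=W h(x)+b,\qquad W\in\mathbb R^{L\times d},\quad b\in\mathbb R^L,\quad h\colon\mathcal X\to\mathbb R^d.$$
The label embedding $W$, the bias $b$ and the encoder $h$ are all learned. The encoder is unrestricted, so the dimension is the only constraint added to the setting of Menon et al. [2019].

A *minimising sequence* is a sequence in $\mathcal F_d$ whose risks tend to $\inf_{\mathcal F_d}R$. The *regret floor* of a loss and decoder is the supremum, over minimising sequences, of the limit superior of the regret. Consistency means that the floor is zero.

For any choice of $k$-sets $S(x)$, the scorer $f_i(x)=-\prod_{j\in S(x)}(i-j)^2$ lies in $\mathcal F_{2k}$ and ranks $S(x)$ first [Wang et al., 2026]. For $d\ge2k$, a positive floor therefore cannot be blamed on an inability to express the optimal predictions.

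## 3 A hinge loss for small embeddings

### 3.1 Loss function and decoder

With $[a]_+\doteq\max\{a,0\}$, define the *budgeted hinge* loss
$$\ell_{\rm BH}(i,f)\doteq[1-f_i]_++\Big[\sum_{j\in[L]}[f_j]_+-k\Big]_+.\tag{3}$$
It is convex and treats all labels alike. The first term asks that the relevant label have score one. The second allows $k$ units of positive score to be shared among the labels.

We read the positive scores as inclusion probabilities. Put
$$a_i=\min\{1,[f_i]_+\},\qquad r_i=\frac{k\,a_i}{\max\{k,\sum_ja_j\}}.$$
The *sampling decoder* lays half-open intervals of lengths $r_1,\dots,r_L$ end to end from $0$. It draws $U$ uniformly from $[0,1)$, selects the labels whose intervals meet $U+\mathbb Z$, and pads the result to size $k$. This is systematic sampling [Madow, 1949], and it returns label $i$ with probability at least $r_i$.

**Lemma 1.** *The sampling decoder satisfies $\mathbb P(i\notin\hat S)\le\ell_{\rm BH}(i,f)$ for all $i$ and $f\in\mathbb R^L$. Hence, with base loss $\ell_{\rm BH}$,*
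$$\mathrm{reg}(f;\mathrm P@k)\le\tfrac1k\big(R_{\rm PAL}(f)-R^*_{\rm PAL}\big),\qquad \mathrm{reg}(f;\mathrm R@k)\le R_{\rm PAL\text{-}N}(f)-R^*_{\rm PAL\text{-}N},$$
*where $R^*$ is the smallest risk over all scorers.*

Multiclass hinge losses with a constraint on the total score go back to Lee et al. [2004]. Foster and Krishnamurthy [2018] sample actions in proportion to hinged scores. The property of (3) that we need is that an optimal scorer can be compressed with little increase in risk.

### 3.2 Regret in dimension $d$

Let $m\doteq\lceil8\log L\rceil$ and $B\doteq\lfloor d/(m+1)\rfloor$, and assume $B\ge1$. Then $3/B\le66\log L/d$.

**Lemma 2.** *There are a random matrix $W_0\in\mathbb R^{L\times d}$ and random vectors $v_1,\dots,v_L\in\mathbb R^d$ such that, for every label $j$ and every set $S$ of at most $k$ labels,*
$$\mathbb E\,\ell_{\rm BH}\Big(j,\;W_0\sum_{i\in S}v_i\Big)\le[\![j\notin S]\!]+3k/B.$$

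The construction hashes labels into buckets, and separates the labels within a bucket by a code. Both devices come from sketching [Cormode and Muthukrishnan, 2005, Gilbert et al., 2012]. A frozen count-min sketch of the label probabilities already has error $O(\log L/d)$. The next result shows that, with (3), this rate survives when the embedding is trained.

**Theorem 3.** *Use base loss $\ell_{\rm BH}$ and the sampling decoder. For every distribution and every $f\in\mathcal F_d$,*
$$\mathrm{reg}(f;\mathrm P@k)\le\frac{3\bar N}{B}+\frac1k\Big(R_{\rm PAL}(f)-\inf_{\mathcal F_d}R_{\rm PAL}\Big),$$
$$\mathrm{reg}(f;\mathrm R@k)\le\frac{3k}{B}+\Big(R_{\rm PAL\text{-}N}(f)-\inf_{\mathcal F_d}R_{\rm PAL\text{-}N}\Big).$$

No assumption of low rank, low noise or label independence is made. The second bound also applies to POL.

## 4 Cross-entropy reductions: a square-root barrier

One might expect the usual base losses to do as well. They do not, even with unlimited data, exact optimisation and any decoder.

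**Theorem 4.** *Let $K\doteq\max\{k,N\}$, $d\ge3K$ and $L\ge2(d+k)$. There is a distribution with $|y|=N$ such that the following holds. OVA and OVA-N with sigmoid cross-entropy, and PAL, PAL-N and POL with softmax cross-entropy, each have a minimising sequence along which, for every decoder,*
$$\mathrm{reg}(f;\mathrm P@k)\ge\frac{N}{300\sqrt{Kd\log(24k)}},\qquad \mathrm{reg}(f;\mathrm R@k)\ge\frac{k}{300\sqrt{Kd\log(24k)}}.$$
*If $L=2(d+k)$, these bounds hold at an exact global minimiser.*

The distribution has $k$ pairs of frequent labels, and the better label of each pair must be identified. It also has $d$ pairs of rare labels, none of which is ever worth retrieving. Cross-entropy gains more from modelling a rare pair than from resolving a frequent one, so it spends every dimension on the rare pairs. The work in the proof is to rule out all ways of sharing dimensions between the two tasks.

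Taking $N=1$ shows that cross-entropy needs dimension of order $k/(\epsilon^2\log 2k)$ to guarantee a small recall regret $\epsilon$. The budgeted hinge needs $O(k\log L/\epsilon)$.

## 5 Optimal regret for convex reductions

### 5.1 A lower bound for every loss

We now show that a single distribution is hard for all convex reductions at once.

**Theorem 5.** *There is an absolute integer constant $C$ with the following property. Let $n\doteq C\max\{d,k,N\}$ and $L\ge2n$. There is a distribution with $|y|=N$ on which every convex reduction has a minimising sequence along which, for every decoder,*
$$\mathrm{reg}(f;\mathrm P@k)\ge\frac{N}{300\,n},\qquad \mathrm{reg}(f;\mathrm R@k)\ge\frac{k}{300\,n}.$$

When $N=1$, every nonnegative loss that is convex in $f$ has the form (2). The recall bound therefore covers all such multilabel losses, including pairwise and structured ones.

The hard distribution plants $k$ spikes in noise, as is common in lower bounds for sparse recovery [Price and Woodruff, 2011]. Let $u\in(-1,1)^n$ have independent coordinates with density $\phi(a)=\frac{315}{256}(1-a^2)^4$. Independently, let $\zeta$ be uniform over the vectors in $\{-1,0,1\}^n$ with exactly $k$ nonzero entries. The instance is $\xi\doteq u+3\zeta$. The labels are pairs $(j,\sigma)\in[n]\times\{\pm1\}$, with marginals
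$$\eta_{j,\sigma}(\xi)=\frac{N}{10n}\,(5+\sigma\xi_j).\tag{4}$$
The $k$ *spiked* labels $(j,\zeta_j)$, for $\zeta_j\neq0$, form the optimal prediction.

Once $W$ and $b$ are fixed, the best embedding of $\xi$ solves a convex problem in $d$ variables. It is a nonlinear function of $\xi$, and can be read to unlimited precision. Neither bounds for linear sketches nor counting bits will therefore apply. The following lemma takes their place.

**Lemma 6.** *Let $n\ge C\max\{d,k\}$. Let $\psi_{j,\sigma}\colon\mathbb R^d\to\mathbb R$ be infinitely differentiable and strongly convex. Suppose that, for every $z$, the vectors $\nabla\psi_{j,+}(z)-\nabla\psi_{j,-}(z)$, $j\in[n]$, span $\mathbb R^d$. Put*
$$h(\xi)\doteq\operatorname*{argmin}_{z\in\mathbb R^d}\sum_{j,\sigma}(5+\sigma\xi_j)\,\psi_{j,\sigma}(z).\tag{5}$$
*Then any randomised rule that sees only $h(\xi)$ and names at most $k$ labels misses at least $k/30$ spiked labels on average.*

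The level sets of $h$ are flat, a fact that underlies the bounds of Ramaswamy and Agarwal [2016] and Finocchiaro et al. [2021]. We insert a spike by sliding along a level set, and show that for most labels this changes probability by a bounded factor. This gives a bound on average over one fixed distribution, which is what a learned embedding requires. The change of variables resembles the analysis of objective perturbation in differential privacy [Chaudhuri et al., 2011].

### 5.2 The optimal rates

Theorems 3 and 5 differ by a factor of order $\log L$. The lower bound is the sharp one for the class (2). To see this, we use quantiles of the label index, which Agarwal and Agarwal [2015] used to build surrogates under low-noise conditions.

**Proposition 7.** *Let $L\ge d$ and $\tau_j\doteq j/(d+1)$, and take*
$$\ell_{\rm MC}(i,f)=\sum_{j=1}^d\max\{\tau_j(i-f_j),\,(\tau_j-1)(i-f_j)\}.$$
*Decode by rounding each of $f_1,\dots,f_d$ to the nearest label, and returning the $k$ labels that occur most often. Then PAL has precision floor at most $2\bar N/(d+1)$, and PAL-N has recall floor at most $2k/(d+1)$.*

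This loss regresses on an arbitrary numbering of the labels, and we do not suggest using it. Together with Theorem 5, it fixes the rates.

**Corollary 8.** *Let $d\ge\max\{k,N\}$ and $L\ge2Cd$. Consider the worst regret floor over distributions with $|y|\le N$. Its infimum over convex reductions and decoders is $\Theta(N/d)$ for precision@$k$ and $\Theta(k/d)$ for recall@$k$, with absolute constants.*

### 5.3 Implications and further considerations

**Precision versus recall.** With unrestricted scorers, the two measures play symmetric roles: each has its own consistent reductions. A dimension constraint breaks the symmetry. The dimension needed for recall does not depend on how many labels are relevant. For precision, Theorem 5 gives constant regret whenever $k,d\le N$ and $L\ge 2CN$. In particular, precision@1 can require $\Omega(L)$ dimensions under every convex reduction, although two dimensions represent the optimal classifier.

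**Global optimisation is not needed.** Draw $W_0$ as in Lemma 2, without looking at the data, and fit $h$ with $W_0$ fixed. This problem is convex in $h$. By Lemmas 1 and 2, its solution has expected regret at most $3\bar N/B$ for PAL, or $3k/B$ for PAL-N. Any further training of $(W,b,h)$ that lowers the risk keeps these guarantees.

**Removing the randomness.** Regret is nonnegative, so at least half of the seeds $U$ give a deterministic decoder whose regret is at most twice the bound.

For $k=1$, ordinary highest-score decoding suffices. After training, divide row $i$ of $(W,b)$ by an independent standard exponential variable, once for each label. If $Z=\sum_j[f_j]_+$ is positive, label $i$ now scores highest with probability $[f_i]_+/Z$. This is at least $[f_i]_+-[Z-1]_+\ge1-\ell_{\rm BH}(i,f)$. If $Z=0$, then $\ell_{\rm BH}\ge1$. So the bounds of Lemma 1 and Theorem 3 hold in expectation for the rescaled model.

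## 6 Conclusion and future work

We have determined, up to constants, the regret that convex reductions must incur with a learned $d$-dimensional embedding. Cross-entropy attains at best about the square root of the optimal rate, while the budgeted hinge comes within a logarithmic factor of it.

The results concern population risks with unrestricted encoders. The constants are not optimised, and we have not evaluated the loss empirically. Three questions remain open:

- whether a label-symmetric loss can avoid the factor $\log L$;
- whether plain top-$k$ decoding can attain the same rate for $k>1$;
- whether losses outside (2) can improve the dependence of precision on $N$.

## References

A. Agarwal and S. Agarwal. On consistent surrogate risk minimization and property elicitation. COLT, 2015.

K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

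K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.

G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 2005.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

D. Foster and A. Krishnamurthy. Contextual bandits with surrogate losses: margin bounds and efficient algorithms. NeurIPS, 2018.

A. Gilbert, Y. Li, E. Porat, and M. Strauss. Approximate sparse recovery: optimizing time and measurements. SIAM J. Comput., 2012.

A. Grivas, A. Vergari, and A. Lopez. Taming the sigmoid bottleneck: provably argmaxable sparse multi-label classification. AAAI, 2024.

N. Gupta et al. Dual-encoders for extreme multi-label classification. ICLR, 2024.

D. Hsu, S. Kakade, J. Langford, and T. Zhang. Multi-label prediction via compressed sensing. NIPS, 2009.

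Y. Lee, Y. Lin, and G. Wahba. Multicategory support vector machines. JASA, 2004.

W. Madow. On the theory of systematic sampling, II. Ann. Math. Statist., 1949.

T. Medini, Q. Huang, Y. Wang, V. Mohan, and A. Shrivastava. Extreme classification in log memory using count-min sketch. NeurIPS, 2019.

A. K. Menon, A. S. Rawat, S. J. Reddi, and S. Kumar. Multilabel reductions: what is my loss optimising? NeurIPS, 2019.

E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

E. Price and D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. FOCS, 2011.

H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. JMLR, 2016.

Z. Wang et al. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.

O. Weller et al. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

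M. Wydmuch, K. Jasinska, M. Kuznetsov, R. Busa-Fekete, and K. Dembczyński. A no-regret generalization of hierarchical softmax to extreme multi-label classification. NeurIPS, 2018.

Z. Yang, Z. Dai, R. Salakhutdinov, and W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. ICLR, 2018.

H.-F. Yu, P. Jain, P. Kar, and I. Dhillon. Large-scale multi-label learning with missing labels. ICML, 2014.

N. Zucchet, H. D. Lee, and S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.

# Supplementary material

## A Proof of results in body

Every $\eta\in[0,1]^L$ with integer sum $N\ge1$ is the mean of a distribution on label vectors with $|y|=N$: apply systematic sampling with lengths $\eta_i$. In the lower bounds it thus suffices to specify marginals.

*Proof of Lemma 1.* We have $1-a_i\le[1-f_i]_+$. Since $a_j\ge r_j$ for all $j$,
$$a_i-r_i\le\sum_j(a_j-r_j)=\Big[\sum_ja_j-k\Big]_+\le\Big[\sum_j[f_j]_+-k\Big]_+.$$
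Adding the two inequalities gives $\mathbb P(i\notin\hat S)\le1-r_i\le\ell_{\rm BH}(i,f)$.

Weight this by $y_i$ or by $y_i/|y|$, sum over $i$, and take expectations. This gives
$$R_{\rm PAL}(f)\ge\bar N-k\,\mathrm{Prec@}k,\qquad R_{\rm PAL\text{-}N}(f)\ge1-\mathrm{Rec@}k.$$
If $f(x)$ is the indicator of a $k$-set $S$, then $\hat S=S$ and $\ell_{\rm BH}(i,f(x))=[\![i\notin S]\!]$, so both inequalities are tight. Hence $R^*_{\rm PAL}=\bar N-k\max\mathrm{Prec@}k$ and $R^*_{\rm PAL\text{-}N}=1-\max\mathrm{Rec@}k$. Subtracting proves the claim. $\square$

*Proof of Lemma 2.* By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}\le1/L$ of $\{\pm1\}^m$. A greedy choice therefore gives words $c_1,\dots,c_L$ with pairwise distances at least $m/4$. Thus $\langle c_i,c_j\rangle\le m/2$ for $i\ne j$.

Draw $\pi(1),\dots,\pi(L)$ independently and uniformly from $[B]$. Let the $j$th row of $W_0$ be $w_j=e_{\pi(j)}\otimes(c_j,1)$, and let $v_i=e_{\pi(i)}\otimes(2c_i/m,-1)$. Pad both with zeros to length $d$. Then
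$$\langle w_j,v_i\rangle=[\![\pi(i)=\pi(j)]\!]\cdot\big(2\langle c_i,c_j\rangle/m-1\big).$$
This equals $1$ if $i=j$. Otherwise it lies in $[-3,0]$ and has expectation at least $-3/B$.

Consequently $f=W_0\sum_{i\in S}v_i$ satisfies $f_j\le[\![j\in S]\!]$ for every $j$, and $\mathbb Ef_j\ge[\![j\in S]\!]-3k/B$. The first fact makes the second term of (3) vanish, and gives $\ell_{\rm BH}(j,f)=1-f_j$. The second fact completes the proof. $\square$

*Proof of Theorem 3.* Let $S(x)$ be optimal for precision, and put $h(x)=\sum_{i\in S(x)}v_i$. By Lemma 2 and the formula for $R^*_{\rm PAL}$ above,
$$\inf_{\mathcal F_d}R_{\rm PAL}\le\mathbb E_\pi R_{\rm PAL}(W_0h)\le R^*_{\rm PAL}+3k\bar N/B.$$
Taking $S(x)$ optimal for recall gives, in the same way, $\inf_{\mathcal F_d}R_{\rm PAL\text{-}N}\le R^*_{\rm PAL\text{-}N}+3k/B$. Now apply Lemma 1. $\square$

*Proof of Theorem 4.* We use $2(d+k)$ labels. Any further labels are never relevant. Their presence can only increase the losses, and the increase vanishes as their biases tend to $-\infty$. It therefore suffices to exhibit a global minimiser when $L=2(d+k)$.

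**The distribution.** Set
$$a=\frac N{4K},\quad a'=\frac{N-2ka}{2d},\quad \gamma=\frac{a'}a,\quad \Lambda=\sqrt{2\log(24k)},\quad \epsilon=\frac{\sqrt\gamma}{4\Lambda},\quad\delta=\frac\epsilon{12}.$$
Then $a\le1/4$ and $K/d\le\gamma\le2K/d\le2/3$. The instance $x=(s,t)$ is uniform on $\{\pm1\}^k\times\{\pm1\}^d$. There are $k$ *head* pairs and $d$ *tail* pairs of labels, with marginals
$$\eta^{\rm head}_{l,\pm}=a(1\pm\delta s_l),\qquad \eta^{\rm tail}_{j,\pm}=a'(1\pm t_j/2).$$
These lie in $[0,1]$ and sum to $N$. Let $\eta^\circ$ be the vector obtained by setting $\delta=0$. All its entries are at most $a$.

Up to a positive constant factor, each of the five conditional risks equals $\Phi(f)-\kappa\langle\eta,f\rangle$. For the softmax, $\Phi(f)=\log\sum_ie^{f_i}$ and $\kappa=1/N$. For the sigmoid, $\Phi(f)=\sum_i\log(1+e^{f_i})$ and $\kappa\in\{1,1/N\}$.

Put $\mu=\kappa\eta^\circ$. Define $f_i^\circ=\log\mu_i$ for the softmax and $f_i^\circ=\log\frac{\mu_i}{1-\mu_i}$ for the sigmoid, so that $\nabla\Phi(f^\circ)=\mu$. The head scores of $f^\circ$ are constant. The tail scores equal a constant $\pm\beta t_j$, where $\beta\ge\frac12\log3\ge\frac12$. Thus $f^\circ\in\mathcal F_d$.

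Since $f^\circ$ is independent of $s$, every decoder applied to it has precision at most $a$. The optimum is $a(1+\delta)$. The precision regret is therefore at least
$$a\delta\ge\frac{N}{192\,\Lambda\sqrt{Kd}}\ge\frac{N}{300\sqrt{Kd\log(24k)}},$$
and (1) gives the bound for recall. It remains to show that $f^\circ$ minimises the risk over $\mathcal F_d$.

**Growth of the risk.** Let $\mathrm{Hu}(v)=\max_{|\lambda|\le1}(\lambda v-\lambda^2/2)$ be the Huber function, summed over coordinates when applied to a vector. We claim that
$$\Phi(f)-\Phi(f^\circ)-\langle\mu,f-f^\circ\rangle\ge\tfrac16\sum_i\mu_i\,\mathrm{Hu}(v_i),\tag{6}$$
where $v$ is $f-f^\circ$ plus a suitable multiple of the all-ones vector.

For the softmax, take $v_i=f_i-\Phi(f)-f_i^\circ$. The left side is then $\sum_i\mu_i(e^{v_i}-1-v_i)$. For the sigmoid, take $v=f-f^\circ$. The left side is again a sum over $i$, and its $i$th term has second derivative at least $e^{-|v_i|}\mu_i(1-\mu_i)$. In both cases the $i$th term is convex in $v_i$, vanishes to first order at $0$, and has second derivative at least $\mu_i/6$ on $[-1,1]$. This proves (6).

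Fix $f\in\mathcal F_d$. Let $z_H\in\mathbb R^k$ and $z_T\in\mathbb R^d$ collect the half-differences $(f_{\cdot,+}-f_{\cdot,-})/2$ over the head and tail pairs. Apply $\mathrm{Hu}(v)+\mathrm{Hu}(v')\ge2\,\mathrm{Hu}((v-v')/2)$ to each pair in (6), and note that $\langle\eta-\eta^\circ,f-f^\circ\rangle=2a\delta\langle s,z_H\rangle$. It follows that the conditional risk of $f$ minus that of $f^\circ$ is at least $\kappa a/6$ times
$$\Gamma\doteq\mathrm{Hu}(z_H)+\gamma\,\mathrm{Hu}(z_T-\beta t)-\epsilon\langle s,z_H\rangle.$$
We show that $\mathbb E\Gamma\ge0$.

**Using the dimension.** Write $Z=(z_H,\sqrt\gamma\,z_T)$, $\bar s=(s,0)$ and $\bar t=(0,t)$, all in $\mathbb R^{k+d}$. The vector $Z$ is an affine function of $h(x)\in\mathbb R^d$. So there is an orthogonal projection $\Pi$ of rank $k$ for which $\Pi Z$ is constant. Since $\operatorname{tr}\Pi=k$,
$$V\doteq\mathbb E\|\Pi\bar t\|^2=\mathbb E\|(I-\Pi)\bar s\|^2\le k.$$

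Define the events
$$G_1=\{\|(I-\Pi)\bar s\|_\infty\le\Lambda\},\qquad G_2=\{\|\Pi\bar t\|_\infty\le\Lambda\}.$$
In each case the coordinates are Rademacher sums whose variances $\nu_i\le1$ add up to $V$. By Hoeffding's inequality, each event fails with probability at most
$$\sum_{i:\,\nu_i>0}2e^{-\Lambda^2/(2\nu_i)}\le\sum_i2\nu_ie^{-\Lambda^2/2}=\frac V{12k}.$$
It follows that
$$\mathbb E\|\bar s-1_{G_1}\Pi\bar s\|^2\le V+k\cdot\frac V{12k}\le2V.$$
The fourth-moment bound for Rademacher sums gives $\mathbb E\|\Pi\bar t\|^4\le3V^2$. By Cauchy–Schwarz,
$$V'\doteq\mathbb E\big[1_{G_2}\|\Pi\bar t\|^2\big]\ge V-\sqrt{3V^2/12}=V/2.$$

**A dual certificate.** By the definition of $\mathrm{Hu}$, and since $\gamma\le1$, every $\lambda$ with $\|\lambda\|_\infty\le\sqrt\gamma$ satisfies
$$\Gamma\ge\langle\lambda,Z-\sqrt\gamma\,\beta\bar t\rangle-\tfrac12\|\lambda\|^2-\epsilon\langle\bar s,Z\rangle.$$
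Put $\theta=1/(2\Lambda)$, and choose
$$\lambda=\epsilon(\bar s-1_{G_1}\Pi\bar s)-\theta\sqrt\gamma\,1_{G_2}\Pi\bar t.$$
This is allowed, because $\|\lambda\|_\infty\le\epsilon\Lambda+\theta\sqrt\gamma\Lambda=\frac34\sqrt\gamma$.

The vectors $1_{G_1}\bar s$ and $1_{G_2}\bar t$ have mean zero by symmetry, so the terms involving the constant $\Pi Z$ vanish in expectation. The cross terms between $s$ and $t$ vanish by independence. Using $\beta\ge\frac12$ and $\theta\le\frac12$, we are left with
$$\mathbb E\Gamma\ge\gamma\theta\Big(\beta-\frac\theta2\Big)V'-\epsilon^2V\ge\Big(\frac\gamma{16\Lambda}-\frac\gamma{16\Lambda^2}\Big)V\ge0.\qquad\square$$

*Proof of Lemma 6.* Let $r_{j,\sigma}(z)$ be the probability that the rule names $(j,\sigma)$ on seeing $z$. Then $\sum_{j,\sigma}r_{j,\sigma}(z)\le k$.

We may generate $\zeta$ as $\zeta'+\sigma e_i$. Here $\zeta'$ is uniform with $k-1$ nonzero entries, $i$ is uniform outside its support, and $\sigma$ is a uniform sign. The expected number of misses is $k$ times the probability of missing $(i,\sigma)$. Fix $\zeta'$, and let $\rho$ be the density of $u+3\zeta'$. It suffices to prove
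$$\frac1n\sum_{i:\,\zeta'_i=0}\;\frac12\sum_{\sigma}\int\big(1-r_{i,\sigma}(h(\xi))\big)\,\rho(\xi-3\sigma e_i)\,d\xi\ge\frac1{30}.\tag{7}$$

**Sliding along a level set.** Work on $\Omega=(-4,4)^n$, where every weight $5\pm\xi_j$ exceeds one. Define:

- $G(z)$, the $d\times n$ matrix with columns $\nabla\psi_{j,+}(z)-\nabla\psi_{j,-}(z)$;
- $M_j(z)=\nabla^2\psi_{j,+}(z)-\nabla^2\psi_{j,-}(z)$;
- $\Pi(z)$, the orthogonal projection onto the row space of $G(z)$, which has rank $d$ and is smooth in $z$;
- $H$, the Hessian of the objective in (5) at $z=h(\xi)$.

The optimality condition for (5) is $G(z)\xi+5\sum_{j,\sigma}\nabla\psi_{j,\sigma}(z)=0$. By the implicit function theorem, $h$ is smooth, with derivative $Dh=-H^{-1}G$.

For a given $(i,\sigma)$, set
$$v(z)=3\sigma(I-\Pi(z))e_i,\qquad T(\xi)=\xi+v(h(\xi)).$$
Since $G(z)v(z)=0$, we have $h(T(\xi))=h(\xi)$ whenever $T(\xi)\in\Omega$. On such points $\xi=T(\xi)-v(h(T(\xi)))$, so $T$ is injective there.

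Differentiating $G(z)v(z)=0$ gives $G\,Dv=-\sum_jv_jM_j$. Hence
$$\det DT=\det(I_n+Dv\,Dh)=\det(I_d-H^{-1}G\,Dv)=\det(I_d+\sigma X_i),$$
where
$$X_i\doteq3\sum_j(I-\Pi)_{ij}Y_j,\qquad Y_j\doteq H^{-1/2}M_jH^{-1/2}.$$

Write $w^{i}=3\Pi e_i$, so that $T(\xi)-3\sigma e_i=\xi-\sigma w^{i}$. For any measurable $E\subseteq\Omega$ with $T(E)\subseteq\Omega$, a change of variables shows that the integral in (7) is at least
$$\int_E\big(1-r_{i,\sigma}(h(\xi))\big)\,\rho(\xi-\sigma w^{i})\,|\det(I+\sigma X_i)|\,d\xi.\tag{8}$$

**Most coordinates are cheap to move.** Now let $\xi=u+3\zeta'$, and put $\Delta_j=1-|u_j|$. We have
$$\mathbb E\Delta_j^{-4}=\frac{315}{256}\int_{-1}^1(1+|a|)^4\,da<16.$$
So with probability at least $\frac12$ we have $\sum_j\Delta_j^{-4}\le32n$. Fix such a $u$.

Call $i$ *good* for $\xi$ if $\zeta'_i=0$ and
$$\text{(a) }\sum_j\frac{(w^{i}_j)^2}{\Delta_j^2}\le\frac1{16},\qquad \text{(b) }\|X_i\|_F\le\frac12,\qquad \text{(c) }\sum_\sigma r_{i,\sigma}(h(\xi))\le\frac12.$$
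We count the indices that fail each condition.

For (a), use $\sum_i\Pi_{ij}^2=\Pi_{jj}$ and $\sum_j\Pi_{jj}^2\le d$. By Cauchy–Schwarz,
$$\sum_i\sum_j\frac{(w^{i}_j)^2}{\Delta_j^2}=9\sum_j\frac{\Pi_{jj}}{\Delta_j^2}\le9\sqrt{32dn}.$$
Thus (a) fails for at most $144\sqrt{32dn}$ indices.

For (b), convexity gives $H\succeq\sum_{j,\sigma}\nabla^2\psi_{j,\sigma}$, with every summand positive semidefinite. Hence $\|Y_j\|_{\rm op}\le1$, and the trace norms satisfy
$$\sum_j\|Y_j\|_*\le\sum_{j,\sigma}\operatorname{tr}\big(H^{-1}\nabla^2\psi_{j,\sigma}\big)\le d.$$
Since $I-\Pi$ is a contraction,
$$\sum_i\|X_i\|_F^2\le9\sum_j\|Y_j\|_F^2\le9\sum_j\|Y_j\|_{\rm op}\|Y_j\|_*\le9d.$$
Thus (b) fails for at most $36d$ indices.

Condition (c) fails for at most $2k$ indices, and fewer than $k$ have $\zeta'_i\neq0$. If $C$ is large enough, at least $n/2$ indices are good. Let $E_i$ be the set of $\xi$ with $\rho(\xi)>0$ for which $i$ is good. We have shown that
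$$\frac1n\sum_i\int_{E_i}\rho(\xi)\,d\xi\ge\frac14.\tag{9}$$

**The first-order terms cancel.** Let $\xi\in E_i$. By (a), $|w^{i}_j|\le\Delta_j/4$ for all $j$. For either sign we therefore have $u-\sigma w^{i}\in(-1,1)^n$, and so
$$T(\xi)=(u-\sigma w^{i})+3(\zeta'+\sigma e_i)\in\Omega.$$

Within distance $\Delta_j/2$ of $u_j$ we have $(\log\phi)''\ge-32/\Delta_j^2$. Taylor's theorem and (a) give
$$\log\frac{\rho(\xi-\sigma w^{i})}{\rho(\xi)}\ge-\sigma\sum_j(\log\phi)'(u_j)\,w^{i}_j-1.$$
By (b) and the inequality $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$,
$$\log\det(I+\sigma X_i)\ge\sigma\operatorname{tr}X_i-\tfrac14.$$

The first-order terms in both bounds are odd in $\sigma$. Since $\cosh\ge1$, averaging over the sign and using (c) gives
$$\frac12\sum_\sigma\big(1-r_{i,\sigma}(h(\xi))\big)\,\rho(\xi-\sigma w^{i})\det(I+\sigma X_i)\ge\tfrac12e^{-5/4}\rho(\xi).$$
Apply (8) with $E=E_i$, and then (9). The left side of (7) is at least $e^{-5/4}/8>1/30$. $\square$

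*Proof of Theorem 5.* Use the marginals (4), which lie in $[0,1]$ and sum to $N$. Any further labels are never relevant. Spiked labels have marginal above $7N/(10n)$, and all other labels have marginal below $6N/(10n)$. A decoder that misses $k/30$ spiked labels on average thus has precision regret at least $N/(300n)$. By (1), its recall regret is at least $k/(300n)$. It remains to construct a minimising sequence to which Lemma 6 applies.

**The conditional risk has the form (5).** Fix a convex reduction, and fix $W$ and $b$. We have $\mathbb E[\tilde y_{j,\sigma}\mid\xi]=\alpha(5+\sigma\xi_j)$, where $\alpha=N/(10n)$ in the unnormalised case and $\alpha=1/(10n)$ in the normalised case. Also
$$1-\alpha(5+\sigma\xi_j)=\alpha(5-\sigma\xi_j)+(1-10\alpha),\qquad 1-10\alpha\ge0.$$
The conditional risk is therefore
$$\sum_{j,\sigma}(5+\sigma\xi_j)\,\alpha\big(\ell^+_{j,\sigma}+\ell^-_{j,-\sigma}\big)+\ell_0,$$
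where $\ell_0$ is nonnegative, convex and independent of $\xi$.

The weights $5+\sigma\xi_j$ sum to $10n$, so $\ell_0$ can be shared among the terms. At $f=Wz+b$, the conditional risk becomes
$$R_\xi(z)=\sum_{j,\sigma}(5+\sigma\xi_j)\,\chi_{j,\sigma}(z)$$
for some convex functions $\chi_{j,\sigma}\colon\mathbb R^d\to\mathbb R_+$.

**Smoothing.** Let $0<t\le1$. Convolve each $\chi_{j,\sigma}$ with a smooth symmetric probability density supported in the ball of radius $t$. Then add $t\|z-c_j\|^2$ if $\sigma=+1$, and $t\|z\|^2$ if $\sigma=-1$, where the $c_j$ lie in the unit ball. Call the result $\psi^t_{j,\sigma}$. It is smooth and strongly convex. It is at least $\chi_{j,\sigma}$ by Jensen's inequality, and it tends to $\chi_{j,\sigma}$ pointwise as $t\to0$.

We choose the $c_j$ to meet the spanning condition. The matrix in that condition is $\tilde G(z)-2t[c_1,\dots,c_n]$, where $\tilde G$ is smooth and does not depend on the $c_j$. In a $d\times n$ matrix of rank below $d$, some row is a combination of the others. Such matrices are covered by $d$ smooth images of $\mathbb R^{(d-1)(n+1)}$. So the choices of $[c_1,\dots,c_n]$ that fail for some $z$ are covered by $d$ smooth images of a space of dimension
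$$(d-1)(n+1)+d<dn,$$
where we used $n\ge2d$. They form a null set, and we choose the $c_j$ outside it.

Let $R^t_\xi$ be the smoothed objective, and $h_t(\xi)$ its minimiser. For every $z$,
$$R_\xi(h_t(\xi))\le R^t_\xi(h_t(\xi))\le R^t_\xi(z)\to R_\xi(z)\qquad(t\to0).$$
Thus $R_\xi(h_t(\xi))\to\inf_zR_\xi(z)$. Taking $z=0$ bounds these quantities uniformly in $\xi$ and $t$. By dominated convergence, the risk of $Wh_t+b$ tends to $\mathbb E\inf_zR_\xi(z)$. This is at most the risk of any scorer with the same $W$ and $b$.

Finally, take any minimising sequence. Replace the encoder of its $q$th member by the corresponding $h_t$, with $t$ so small that the risk rises by at most $1/q$. The new sequence is still minimising. Each of its scorers is a function of an encoder covered by Lemma 6, so every decoder misses at least $k/30$ spiked labels on average. $\square$

*Proof of Proposition 7.* Let $p=\eta(x)/\mathbb E[\,|y|\mid x]$ for PAL, and $p=\eta'(x)$ for PAL-N. Let $F$ be the distribution function of $p$. The conditional risk is a positive multiple of $\mathbb E_{i\sim p}\,\ell_{\rm MC}(i,f)$. Its $j$th term is convex and piecewise linear in $f_j$. That term is minimised exactly on the interval of $\tau_j$-quantiles of $p$, whose endpoints are labels.

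The loss involves only $d$ scores, so the infimum over $\mathcal F_d$ is the unrestricted infimum. Along a minimising sequence, the conditional excess risk therefore tends to zero in probability. For each $x$, a small enough excess puts every $f_j$ at distance less than $\frac12$ from its interval. With probability tending to one, then, every $f_j$ is rounded to a $\tau_j$-quantile.

On this event, $f_j$ is rounded to $i$ if $F(i-1)<\tau_j<F(i)$, and only if $F(i-1)\le\tau_j\le F(i)$. The number of scores rounded to $i$ thus differs from $(d+1)p_i$ by at most one. The $k$ most frequent labels have $p$-mass within $2k/(d+1)$ of the best $k$-set. For PAL-N, this bounds the conditional recall regret. For PAL, multiplying by $\mathbb E[\,|y|\mid x]/k$ bounds the conditional precision regret. Conditional regrets are at most one, so the complementary event contributes nothing in the limit. $\square$

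*Proof of Corollary 8.* The lower bounds are Theorem 5 with $n=Cd$. The upper bounds are Proposition 7 with $\bar N\le N$. $\square$
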